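# Convex Sparsity and Second-Order Cone Regularizers of Polynomial Size Gain Only Polylogarithmically from a Hidden Dense Task Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many multi-task learning (MTL) methods split the parameter matrix into components and apply sparsity-inducing norms to the components or to their differences across tasks. The aim is to benefit from an unknown task tree as if it were given. We prove that every convex method of this kind falls far short of that aim unless it is extremely large.

We consider $m$ linear regression tasks with $d$ features, Gaussian noise and well-conditioned designs. The tasks occupy independent random leaves of a *dense* tree: differences between leaves are spread over the features and are comparable to the parameters, which are at or above the noise level. Take any convex penalty on the magnitudes of $L$ linear forms per feature, chosen without the labels. With high probability, no point on its regularization path improves the squared error of independent learning by more than a factor $O(\log(Lmd))$. Knowing the assignment of tasks to $K$ leaves gives a factor $m/K$. For two leaves our bound is tight up to a constant when $(md)^5\le L\le e^{\min(m,d)}$. It covers the global minimizers of the task tree model of Han and Zhang.

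If the signs of the features are also random and hidden, the factor is $O((p+\log(Lmd))\log^2(pLmd))$ for every regularizer described by $L$ linear matrix inequalities of order $p$. Thus second-order cone programs of polynomial size gain only polylogarithmically. No complexity conjecture is used.

**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Multi-Task Learning, Task Tree, Convex Regularization, Lower Bounds

## 1. INTRODUCTION

Multi-task learning (MTL) reduces estimation error by pooling the data of related tasks. If $m$ tasks have only $K$ distinct parameter vectors, and we know which tasks agree, pooling divides the squared error by about $m/K$. We call such a factor the *gain*.

Regularized MTL methods come in two kinds. The first builds known task relations into the penalty [8, 15]. The second tries to find the relations while fitting the parameters. Some methods of the second kind use spectral penalties [13, 18]. Many others use sparsity: they decompose the parameter matrix and penalize entries, groups of entries or pairwise differences [10, 12, 14]. Han and Zhang [11] extended this approach to hierarchies with their TAsk Tree (TAT) model, which has one component matrix for each layer of the tree.

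Their work raises the question of whether a penalty of this form can deliver the benefit of a tree that it is not given. Analyzing one penalty cannot settle the question, because one can always add layers, change the norms or introduce latent variables.

In this paper we treat all of these choices at once. We show that the gain is controlled by the size of the regularizer's description. The first three results assume well-conditioned designs and Gaussian noise. The first two also assume a dense tree at or above the noise level, a random assignment of tasks to leaves, and a regularizer that does not depend on the labels.

1. A convex penalty on the magnitudes of $L$ linear forms per feature gains $O(\log(Lmd))$. This holds even if the penalty knows every vector in the tree, is intractable to evaluate, and has its strength tuned by an oracle (Theorem 2).
2. With hidden random feature signs, a regularizer described by $L$ linear matrix inequalities (LMIs) of order $p$ gains $O((p+\log(Lmd))\log^2(pLmd))$ (Theorem 2).
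3. For two-leaf trees and $\log(md)\le r\le\min(m,d)$, explicit regularizers gain order $r$. One uses $m4^r$ forms per feature, and the other uses LMIs of order $4r$ (Theorem 3).
4. Without noise and with Gaussian designs, a fixed seminorm of polynomial size, of the first type or given by a second-order cone program, needs $d/\mathrm{polylog}(md)-\log m$ samples per task to recover every two-leaf tree (Theorem 4).

A polynomial gain therefore requires exponentially many penalized forms in the first class. In the second class, at polynomial size, it requires semidefinite blocks of polynomial order.

## 2. THE MODEL

Table 1 lists the notation. Throughout, $m,d\ge2$, logarithms are natural, and $c,C$ are positive absolute constants.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $w_i,\ w^k$ | Column $i$ (a task) and row $k$ (a feature) of $W\in\mathbb R^{d\times m}$ |
| $N$ | $md$ |
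| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_{op},\ \lVert\cdot\rVert_*$ | Euclidean or Frobenius norm, operator norm, trace norm |
| $A\circ B$ | Entrywise product |
| $h_{\mathcal C}(Y)$ | $\sup_{W\in\mathcal C}\langle Y,W\rangle$ |
| $u,\ x$ | Independent uniform sign vectors in $\{\pm1\}^d$ and $\{\pm1\}^m$ |
| $R,\ Z$ | $d\times m$ matrices of independent uniform signs and of independent $\mathcal N(0,1)$ entries |

Task $i$ has design $X_i\in\mathbb R^{n\times d}$ and labels $y_i=X_iw_i^*+\xi_i$. The noise vectors $\xi_i\sim\mathcal N(0,\sigma^2I)$ are independent of each other and of $W^*$. We set
$$\mathcal L(W)=\frac1{2n}\sum_i\|y_i-X_iw_i\|^2,\qquad \tau=\sigma/\sqrt n .$$

**Definition 1 (Dense Task Tree).** A task tree is a finite rooted tree with a vector in $\mathbb R^d$ at each node and a probability distribution on its leaves. The parameter of a leaf is the sum of the vectors on its path from the root. Each task draws a leaf independently. For $b>0$ and $\gamma\in(0,1]$, the tree is *$(b,\gamma)$-dense* if every leaf parameter has norm at most $b\sqrt d$ and two independent draws satisfy
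$$\mathbb E\|w-w'\|_1\ge2\gamma bd .$$

The shape and height of the tree are arbitrary. For example, two equally likely leaves $\pm b\mathbf 1$ form a $(b,\frac12)$-dense tree.

Call a set $\mathcal V$ of matrices *solid* if $V\in\mathcal V$ and $|V'|\le|V|$ entrywise imply $V'\in\mathcal V$.

**Definition 2 (Types).** Let $\mathcal C\subseteq\mathbb R^{d\times m}$.

- $\mathcal C$ has *decomposition type* $\mathsf D(L)$ if there are linear subspaces $E_1,\dots,E_d\subseteq\mathbb R^m\times\mathbb R^L$ and a convex solid set $\mathcal V\subseteq\mathbb R^{d\times L}$ such that
$$\mathcal C=\{W:\ \exists V\in\mathcal V\text{ with }(w^k,v^k)\in E_k\text{ for all }k\}.$$
- $\mathcal C$ has *semidefinite type* $\mathsf S(L,p)$ if there are affine maps $A_1,\dots,A_L$ into symmetric matrices of order at most $p$ such that
$$\mathcal C=\{W:\ \exists v\text{ with }A_l(W,v)\succeq0\text{ for all }l\},$$
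where $v$ has any finite dimension.

A regularizer $\Omega:\mathbb R^{d\times m}\to\mathbb R\cup\{\infty\}$ has a type if all its nonempty sublevel sets have that type.

Type $\mathsf D(L)$ captures the usual way of building an MTL penalty:

1. Split $W$ into any number of components.
2. For each feature, compute $L$ linear forms of the corresponding rows of the components.
3. Apply a convex function that is unchanged by sign changes of these $dL$ numbers.
4. Take the minimum, assumed attained, over all splittings.

The convex function may couple all tasks and features, and its complexity is unrestricted.

Type $\mathsf S(O(L),2)$ contains every regularizer whose epigraph is described by a second-order cone program of total size $L$. Indeed, $\|y\|\le t$ holds exactly when there are numbers $a_k$ with $\left(\begin{smallmatrix}t&y_k\\y_k&a_k\end{smallmatrix}\right)\succeq0$ and $\sum_ka_k\le t$.

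Our bounds are expressed through
$$\Gamma=\begin{cases}\log(LN)&\text{for type }\mathsf D(L),\\ (p+\log(LN))\log^2(pLN)&\text{for type }\mathsf S(L,p).\end{cases}\tag{1}$$

A matrix $\hat W$ is *on the path* of $\Omega$ if $\Omega(\hat W)<\infty$ and $\hat W$ minimizes $\mathcal L$ over $\{\Omega\le\Omega(\hat W)\}$. The path contains all minimizers of $\mathcal L+\lambda\Omega$ for $\lambda>0$, and all minimizers of $\mathcal L$ under a constraint $\Omega\le t$.

The TAT model fits this framework although its constraints are non-convex. Let $F(W)=\sum_{i<j}\|w_i-w_j\|$. Up to the scaling of the loss, TAT solves
$$\min\ \mathcal L\Big(\sum_{h=1}^HW_h\Big)+\sum_{h=1}^H\lambda_hF(W_h)\quad\text{s.t.}\quad|w_{h-1,i}-w_{h-1,j}|\ge|w_{h,i}-w_{h,j}|\tag{2}$$
entrywise for all $h\ge2$ and $i<j$, where $0<\lambda_1<\dots<\lambda_H$.

**Lemma 1.** *At every global minimizer of (2), each $W_h$ with $h\ge2$ has identical columns, and $\sum_hW_h$ minimizes $\mathcal L+\lambda_1F$. In particular, $\sum_hW_h$ is on the path of a regularizer of type $\mathsf D(m^2)$.*

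The tree recovery theorem of [11] is conditional on a layerwise restricted eigenvalue assumption. Read literally, that assumption fails for $H\ge2$, because moving a matrix between two layers leaves the fit unchanged. Other weights or norms could avoid the collapse in Lemma 1. The results below apply to every such repair that has one of our two types.

## 3. SIMULATION PROCEDURE

To estimate well, a regularizer needs a sublevel set that comes close to the possible signals but has little correlation with noise. We show that a small description prevents this. From points of the set that correlate with signals, we construct a point that correlates with noise.

Define a random sign matrix by
$$s=\mathbf 1x^T\ \text{ for type }\mathsf D,\qquad s=ux^T\ \text{ for type }\mathsf S .$$
A family of points $W(s)\in\mathcal C$ is *simulated at cost $\Lambda$* if there are a fixed $\bar W\in\mathcal C$ and functions $W'=W'(R)$ and $\zeta=\zeta(R)\ge0$ such that:

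- **(a)** $\bar W+W'/z\in\mathcal C$ for every $z>\zeta$, and $\mathbb E\zeta^2\le\Lambda^2$;
- **(b)** $\mathbb E[R\circ W']=\mathbb E[s\circ W(s)]$;
- **(c)** if $W(s)=s$ for every $s$, then $W'=R$.

We use two classical inequalities. Write a function on a discrete cube as $f=\sum_J\hat f(J)\chi_J$, where $\chi_J(x)=\prod_{i\in J}x_i$. Put $T_\omega f=\sum_J\omega^{|J|}\hat f(J)\chi_J$. Norms of functions refer to the uniform measure. Bonami's inequality [3] states that
$$\|T_\rho f\|_2\le\|f\|_{1+\rho^2}\qquad(0\le\rho\le1).\tag{3}$$
Beckner's inequality [1] states that, for $q\ge2$ and $q'=q/(q-1)$,
$$\|T_{\rho\sqrt{-1}}\,f\|_q\le\|f\|_{q'}\qquad\text{when }\rho=(q-1)^{-1/2}.\tag{4}$$

### 3.1 Decomposition Type

**Lemma 2.** *In a set of type $\mathsf D(L)$, every family is simulated at cost $e^2\sqrt{1+\log(Ld)}$.*

The construction applies the imaginary part of the operator in (4) to each row. It evaluates the result at a different random sign vector for each feature. Linearity preserves the constraints $E_k$, and (4) controls the magnitudes.

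The imaginary parameter is what makes the bound sharp. A real parameter would have to be $1/(q-1)$ to map $L^{q'}$ contractively into $L^q$, which would square the final bound on the gain.

### 3.2 Semidefinite Type

**Lemma 3.** *In a set of type $\mathsf S(L,p)$, every family is simulated at cost $C\sqrt{p+\log L}\,\log(epL)$.*

This lemma adapts the hypercontractive method of Fawzi [9], which Song and Parrilo [21] extended to small semidefinite blocks.

### 3.3 Comparing Signal and Noise

**Theorem 1.** *Let $\mathcal C$ be a nonempty bounded set of either type. For every $B\in\{\pm1\}^{d\times m}$,*
$$\mathbb E\,h_{\mathcal C}(B\circ s)\le C\sqrt\Gamma\;\mathbb E\,h_{\mathcal C}(Z).\tag{5}$$

For the trace-norm ball and $B=\mathbf 1\mathbf 1^T$, the ratio of these two expectations has order $\sqrt{\min(m,d)}$. So (5) is a consequence of the small description and does not hold for convex sets in general.

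## 4. THEORETICAL ANALYSIS

**Assumption 1.** The designs are fixed, $\sigma>0$, and $I\preceq X_i^TX_i/n\preceq\kappa I$ for all $i$.

Under this assumption, independent least squares has expected squared error between $\tau^2N/\kappa$ and $\tau^2N$. We define the gain of $\hat W$ as $\tau^2N/\|\hat W-W^*\|^2$.

**Theorem 2.** *Let Assumption 1 hold, and draw $w_1,\dots,w_m$ from a $(b,\gamma)$-dense task tree. Consider either of the following cases.*

1. *$\Omega$ has type $\mathsf D(L)$, $W^*=[w_1,\dots,w_m]$, and $M=\min\{m,\,N/(\kappa\Gamma)\}$.*
2. *$\Omega$ has type $\mathsf S(L,p)$, $W^*=\mathrm{diag}(u)[w_1,\dots,w_m]$ with independent uniform signs $u$, and $M=\min\{m,\,d,\,N/(\kappa\Gamma)\}$.*

*The regularizer may depend on the tree, the designs and $\sigma$, but not on the draws, the signs or the noise. Then, with probability at least $1-6e^{-c\gamma^2M}$, every $\hat W$ on the path of $\Omega$ satisfies*
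$$\|\hat W-W^*\|^2\ \ge\ \frac{c\gamma^2}{\kappa^2}\cdot\frac{\min(b^2,\tau^2)\,md}{\Gamma}.\tag{6}$$

For $b\ge\tau$ and constant $\gamma,\kappa$, the gain is therefore $O(\Gamma)$. Three remarks explain the scope of the theorem.

*Tuning does not help.* The bound holds on the whole path at once. By a union bound, it also holds simultaneously for $e^{c\gamma^2M/2}$ regularizers, with probability at least $1-6e^{-c\gamma^2M/2}$. Layer counts and weights may be chosen from such a list with knowledge of $W^*$.

*The bound applies to easy instances.* It remains valid as $b\to\infty$. Suppose the $K$ leaf parameters are more than $8\tau\sqrt d$ apart. With probability at least $1-me^{-d/2}$, every single-task estimate is within $2\tau\sqrt d$ of its target. Joining estimates at distance at most $4\tau\sqrt d$ then recovers the groups. Least squares on the true groups has expected squared error at most $\tau^2Kd$.

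*Case 2 needs something hidden about the leaves.* Otherwise a small linear program could confine each task to their span. The signs $u$ hide the leaf vectors while preserving the shape of the tree and all its distances.

We next show that the dependence on size is essentially correct.

**Theorem 3.** *Let Assumption 1 hold, and let $r$ be an integer with $\log N\le r\le\min(m,d)$. There are a seminorm of type $\mathsf D(m4^r)$ and a norm of type $\mathsf S(N+1,4r)$, depending only on $m,d,r$, with the following property. For each of them there is a $\lambda$, independent of $W^*$ and the noise, such that for every $W^*$ with at most two distinct columns the minimizer of $\mathcal L+\lambda\Omega$ satisfies*
$$\|\hat W-W^*\|^2\le1600\,\kappa\tau^2\,md/r$$
*with probability at least $1-e^{-r}$.*

Theorems 2 and 3 together describe the best gain that can be guaranteed on all two-leaf trees, for constant $\kappa$ and large $m,d$.

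- For type $\mathsf D(L)$ with $N^5\le L\le e^{\min(m,d)}$, it is $\Theta(\log L)$. Take $r=\lfloor\log_4(L/m)\rfloor$.
- For type $\mathsf S(L,p)$ with $N<L\le N^{O(1)}$ and $8\log N\le p\le\min(m,d)$, it lies between $cp$ and $O(p\log^2N)$. Take $r=\lfloor p/4\rfloor$.

The obstruction also appears when there are fewer samples than features and no noise.

**Theorem 4.** *Let $\sigma=0$, and let the designs have independent $\mathcal N(0,1)$ entries. Let $\Omega$ be a finite seminorm of either type that does not depend on the data. Suppose that*
$$n+\log m\le\frac{c\,d}{\Gamma\log N}.$$
*Then there is a rank-one sign matrix $W^*$ for which, with probability at least $0.9$, $W^*$ is not the unique minimizer of $\Omega(W)$ subject to $X_iw_i=y_i$ for all $i$.*

Such a $W^*$ has at most two distinct columns and is described by $m+d$ bits.

## 5. RELATED WORK

Earlier lower bounds for convex regularization restrict the form of the penalty. They cover combinations of given norms [19], coordinate-separable penalties [24], and permutation-symmetric penalties in proportional asymptotics [5]. Traonmilin et al. [22] ask which convex regularizer is best for a given model, without a size constraint. Chandrasekaran and Jordan [6] exhibit trade-offs between risk and computation for particular relaxations. Wang et al. [23] prove statistical lower bounds for particular hierarchies of relaxations. We know of no earlier risk bound for MTL that holds for every regularizer of a given description size. The link between Gaussian width and least-squares error is standard; see [7].

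The closest techniques come from convex geometry. Fawzi [9] proved that polytopes containing the trace-one positive semidefinite matrices of order $n$, with comparable Gaussian width, need lifts of size $\exp(cn^{1/3})$. Song and Parrilo [21] treat semidefinite blocks. Lemma 3 is a version of their method for hidden signs, and it inherits Fawzi's exponent 3. Comparing products of signs with independent signs is the subject of Pisier's property $(\alpha)$ [20]. Our contributions are the sharp Lemma 2, obtained through Beckner's inequality, and the conversion of these comparisons into risk bounds for whole regularization paths. The proof of Theorem 3 uses the usual trace-norm analysis [18].

Known positive results are consistent with Theorem 2. Li and Li [17] obtain optimal rates for pairwise fusion when few coefficients depart from a shared value, a regime in which $\gamma$ is small. Blanchard et al. [2] choose neighbors and averaging weights from the data, so their estimators are not paths of a fixed regularizer.

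## 6. EXAMPLES

Table 2 applies Theorem 2 with $b\ge\tau$ and constant $\gamma,\kappa$. Weights and guide trees are assumed to be independent of the labels and of the hidden assignment. The last two rows use hidden feature signs.

**Table 2: Upper bounds on the gain**

| Method | Type | Gain at most |
|---|---|---|
| Tree-guided group lasso [15] | $\mathsf D(m)$ | $O(\log N)$ |
| Dirty model [14] | $\mathsf D(2m)$ | $O(\log N)$ |
| Weighted pairwise fusion [12] | $\mathsf D(m^2)$ | $O(\log N)$ |
| TAT at a global minimizer [11] | $\mathsf D(m^2)$ | $O(\log N)$ |
| $H$ fused layers as in [10], with any weights and $\ell_q$ norms | $\mathsf D(Hm^2)$ | $O(\log(HN))$ |
| Any second-order cone program of size $N^{O(1)}$ | $\mathsf S(N^{O(1)},2)$ | $O(\log^3N)$ |
| $N^{O(1)}$ LMIs of order $p$, with $\log N\le p\le N$ | $\mathsf S(N^{O(1)},p)$ | $O(p\log^2N)$ |

For comparison, the trace norm uses one LMI of order $m+d$. Its standard analysis [18] gives a gain of order at least $\min(m,d)/K$ on $K$ leaves.

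## 7. CONCLUSION AND FUTURE WORK

We bounded the benefit that a fixed convex regularizer can draw from a hidden dense task tree in terms of the regularizer's size. For decomposition penalties, the gain is logarithmic in the number of penalized forms, and this is sharp for two leaves. For semidefinite descriptions of polynomial size, the gain is bounded by the block order up to logarithmic factors.

These results concern parameter estimation. They do not rule out recovering the tree first and then refitting. They also do not cover general label-dependent weights, general non-convex penalties, or local minima of (2). For second-order cone programs a gap remains between the achievable gain $\log L$ and the upper bound $\log^3L$, which we have not closed.

## APPENDIX

We use Hoeffding's inequality, Gaussian and spherical concentration, and the contraction principle for independent symmetric summands. We also use the following two facts.

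- **(F1)** [16] For a seminorm $g$, $(\mathbb E\,g(R)^2)^{1/2}\le\sqrt2\,\mathbb E\,g(R)$.
- **(F2)** [4, Theorem 6.10] If $f$ is convex and $a$-Lipschitz on $[-1,1]^m$, then $\Pr(f(x)>\mathbb Ef+t)\le e^{-t^2/(8a^2)}$ for $t>0$.

### A. PROOF OF LEMMA 1

Let $W=\sum_hW_h$. Since $F$ is a seminorm,
$$\sum_h\lambda_hF(W_h)\ge\lambda_1F(W)+\sum_{h\ge2}(\lambda_h-\lambda_1)F(W_h).$$
For every $W$, the decomposition $(W,0,\dots,0)$ is feasible and has penalty $\lambda_1F(W)$. Hence a global minimizer has $F(W_h)=0$ for $h\ge2$, and its sum minimizes $\mathcal L+\lambda_1F$. The forms $w^k_i-w^k_j$ show that $F$ has type $\mathsf D(m^2)$. ∎

### B. PROOF OF LEMMA 2

Index the family by $x$, and choose a witness $V(x)\in\mathcal V$ for each $W(x)$. Put
$$q=2+\log(Ld),\qquad q'=\frac q{q-1},\qquad\rho=(q-1)^{-1/2},$$
so that $(Ld)^{1/q}\le e$.

**A common envelope.** Define $d\times L$ matrices by
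$$A_{kl}=\|V_{kl}\|_{q'},\qquad A^{(1)}_{kl}=\mathbb E|V_{kl}(x)|,\qquad A^{(\infty)}_{kl}=\max_x|V_{kl}(x)| .$$
Solidity and convexity give $A^{(1)}\in\mathcal V$. The matrix that keeps one entry of $A^{(\infty)}$ and is zero elsewhere also lies in $\mathcal V$. Averaging these $Ld$ matrices gives $A^{(\infty)}/(Ld)\in\mathcal V$. Entrywise, the weighted arithmetic-geometric mean inequality yields
$$A\le(A^{(1)})^{1/q'}(A^{(\infty)})^{1/q}\le e\left(\frac1{q'}A^{(1)}+\frac1q\,\frac{A^{(\infty)}}{Ld}\right).$$
Thus $A/e\in\mathcal V$.

**The construction.** For a real function $f$ on $\{\pm1\}^m$, let $Uf=\rho^{-1}\operatorname{Im}T_{\rho\sqrt{-1}}f$. The operator $U$ is real-linear and preserves the coefficients of degree one. By (4), $\|Uf\|_q\le\rho^{-1}\|f\|_{q'}$. With $R^k$ the $k$th row of $R$, set
$$W'_{ki}=(UW_{ki})(R^k),\qquad V'_{kl}=(UV_{kl})(R^k),\qquad\zeta=e\max_{k,l}\frac{|V'_{kl}|}{A_{kl}} .$$
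If $A_{kl}=0$, then $V'_{kl}=0$, and we read the ratio as zero.

**Verification.** Row $k$ of $(W',V')$ is a real linear combination of the vectors $(w^k(x),v^k(x))$, so it lies in $E_k$. For $z>\zeta$ we have $|V'/z|\le A/e$. Hence $V'/z\in\mathcal V$ and $W'/z\in\mathcal C$. Also $0\in\mathcal C$, so we may take $\bar W=0$. Bounding the maximum of the $q$th powers by their sum gives
$$\|\zeta\|_2\le\|\zeta\|_q\le e\,(Ld)^{1/q}\rho^{-1}\le e^2\sqrt{1+\log(Ld)} .$$
This proves (a).

Next, $\mathbb E[R_{ki}W'_{ki}]$ is the coefficient of $x_i$ in $W_{ki}$, which equals $\mathbb E[x_iW_{ki}(x)]$. This proves (b). If $W_{ki}(x)=x_i$, then $W'_{ki}=R_{ki}$, which proves (c). ∎

### C. PROOF OF LEMMA 3

For each $s$, choose a feasible point $P(s)=(W(s),v(s))$. Let $\mathcal P$ be the convex hull of these finitely many points. We work in its affine hull.

**Normalization.** The common kernel of the matrices $A_l(P(s))$ is annihilated by $A_l(P)$ throughout the affine hull. Restrict each block to the orthogonal complement of that kernel, and delete empty blocks. Every remaining block is positive definite at $\mathbb EP(s)$.

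Let $P^\circ$ maximize $\sum_l\log\det A_l(P)$ over $\mathcal P$. First-order optimality gives
$$\sum_l\operatorname{tr}\big(A_l(P^\circ)^{-1}A_l(P(s))\big)\le pL .$$
All terms are nonnegative, so $A_l(P(s))\preceq pL\,A_l(P^\circ)$ for every $l$ and $s$.

Put $\bar P=(\mathbb EP(s)+P^\circ)/2$. After a congruence in each block, we may assume $A_l(\bar P)=I$. The matrices $F_l(s)=A_l(P(s))$ then satisfy
$$0\preceq F_l(s)\preceq2pL\,I,\qquad\mathbb EF_l(s)\preceq2I .$$

**The construction.** Define
$$D=\sum_{k,i}R_{ki}\,\mathbb E[u_kx_iP(s)],\qquad D_l=\sum_{k,i}R_{ki}\,\mathbb E[u_kx_iF_l(s)],\qquad\zeta=\max_l\|D_l\|_{op},$$
with $\zeta=0$ if no block remains. Let $\bar W$ and $W'$ be the $W$-parts of $\bar P$ and $D$. Properties (b) and (c) follow from the orthonormality of the $R_{ki}$ and of the $u_kx_i$.

The vector $D$ is a combination of the $P(s)$ whose coefficients sum to zero. Hence $\bar P+D/z$ lies in the affine hull, and its blocks are $I+D_l/z$. These are positive semidefinite when $z>\zeta$. It remains to bound $\zeta$.

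**The cost.** Fix $l$ and a unit vector $a$. Put $f(u,x)=a^TF_l(ux^T)a$ and $\ell=\log(epL)\ge1$. Since $0\le f\le2pL$ and $\mathbb Ef\le2$,
$$\|f\|_{1+1/\ell}\le2(pL)^{1/(\ell+1)}\le2e .$$
Inequality (3) with $\rho^2=1/\ell$ gives
$$\sum_{k,i}(\mathbb E[u_kx_if])^2\le(2e\ell)^2 .$$
So $a^TD_la$ is a sum of independent signs with sub-Gaussian parameter at most $2e\ell$.

The unit sphere of each block has a $\frac14$-net of at most $9^p$ points, and $\|D_l\|_{op}\le2\max_a|a^TD_la|$ over this net. The maximal inequality for $L9^p$ sub-Gaussian variables gives $\mathbb E\zeta^2\le C\ell^2(p+\log L)$. ∎

### D. PROOF OF THEOREM 1

Fix $\eta>0$, and choose $W(s)\in\mathcal C$ with $\langle B\circ s,W(s)\rangle\ge h_{\mathcal C}(B\circ s)-\eta$. By Lemma 2 or Lemma 3, this family is simulated at a cost $\Lambda\le C\sqrt\Gamma$.

The function $g(Y)=h_{\mathcal C}(Y)+h_{\mathcal C}(-Y)$ is a seminorm. Property (a) gives $\langle Y,W'\rangle\le\zeta\,g(Y)$ for every $Y$. The matrix $B\circ R$ has the same law as $R$. By (b), Cauchy–Schwarz and (F1),
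$$\mathbb Eh_{\mathcal C}(B\circ s)-\eta\le\mathbb E\langle B\circ R,W'\rangle\le\Lambda\,(\mathbb Eg(R)^2)^{1/2}\le2\sqrt2\,\Lambda\,\mathbb Eh_{\mathcal C}(R).$$
Jensen's inequality, conditional on the signs of $Z$, gives $\mathbb Eh_{\mathcal C}(R)\le\sqrt{\pi/2}\;\mathbb Eh_{\mathcal C}(Z)$. Let $\eta\to0$. ∎

### E. PROOF OF THEOREM 2

We divide the sublevel sets into narrow and wide ones. Narrow sets stay far from the signal, and wide sets make the estimator fit the noise.

**Step 1: the two kinds of levels.** Let
$$\mathcal C_t=\{W:\ \Omega(W)\le t,\ \|W\|\le2b\sqrt N\}.$$
In case 1, $\mathcal C_t$ has type $\mathsf D(L+m)$, because the entries of $W$ can be added as forms. In case 2, it has type $\mathsf S(L+N+1,\max(p,2))$. So (5) holds for all nonempty $\mathcal C_t$ with one factor $\Lambda$ satisfying $1\le\Lambda\le C\sqrt\Gamma$.

Put $\theta=\gamma bN/(8\Lambda)$. Call a nonempty $\mathcal C_t$ *narrow* if $\mathbb Eh_{\mathcal C_t}(Z)<\theta$, and *wide* otherwise. This classification is deterministic. If one kind is absent, omit the event concerning it below.

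**Step 2: a test matrix.** Generate the tasks as follows. Draw independent pairs $w_i^+,w_i^-$ from the tree, and let an independent uniform sign $x_i$ select $w_i=w_i^{x_i}$. Let $B$ have columns $B_i=\operatorname{sign}(w_i^+-w_i^-)$, with $\operatorname{sign}(0)=1$. Then $B$ is independent of $s$.

Put $S=B\circ s$, so that $\|S\|=\sqrt N$. In both cases
$$\langle S,W^*\rangle=\sum_ix_i\langle B_i,w_i^{x_i}\rangle .$$
The summands are independent and lie in $[-bd,bd]$. Each has mean $\frac12\mathbb E\|w_i^+-w_i^-\|_1\ge\gamma bd$. By Hoeffding's inequality, except with probability $e^{-\gamma^2m/8}$,
$$\langle S,W^*\rangle\ge\gamma bN/2 .\tag{7}$$

**Step 3: narrow sets.** Let $\mathcal C^-$ be the union of the narrow sets. They are nested, so Theorem 1 and monotone convergence give
$$\mathbb E[h_{\mathcal C^-}(S)\mid B]\le\Lambda\theta=\gamma bN/8 .$$
As a function of $x$, $h_{\mathcal C^-}(S)$ is convex and $2b\sqrt{Nd}$-Lipschitz. In case 2, its mean over $x$ is a convex $2b\sqrt{Nm}$-Lipschitz function of $u$. Apply (F2) to each function with deviation $\gamma bN/16$. We obtain
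$$h_{\mathcal C^-}(S)\le\gamma bN/4,\tag{8}$$
except with probability $e^{-c\gamma^2m}$ in case 1 and $e^{-c\gamma^2m}+e^{-c\gamma^2d}$ in case 2.

**Step 4: wide sets.** Let $G$ have columns $X_i^T\xi_i/n$. It is a centered Gaussian matrix, independent of $W^*$, with covariance between $\tau^2I$ and $\kappa\tau^2I$. In law, $G$ is $\tau Z$ plus an independent centered Gaussian. By Jensen's inequality, $\mathbb Eh_{\mathcal C_t}(G)\ge\tau\theta$ for every wide set.

Let $\phi(G)$ be the infimum of $h_{\mathcal C_t}(G)$ over the wide sets. The function $\phi$ is $2b\sqrt N$-Lipschitz. The sets are nested, so dominated convergence gives $\mathbb E\phi(G)\ge\tau\theta$. Since $\|W^*\|\le b\sqrt N$, Gaussian concentration yields
$$\phi(G)\ge\tfrac34\tau\theta,\qquad\langle G,W^*\rangle\le\tfrac14\tau\theta,\qquad\|G\|\le2\tau\sqrt{\kappa N}.\tag{9}$$
The first two inequalities each fail with probability at most
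$$\exp\Big(-\frac{\theta^2}{128\kappa b^2N}\Big)\le\exp\Big(-\frac{c\gamma^2N}{\kappa\Gamma}\Big).$$
The third fails with probability at most $e^{-N/2}$. Thus (7)–(9) hold together with the probability stated in the theorem.

**Step 5: the whole path.** Assume (7)–(9). Let $\hat W$ be on the path, and put $t=\Omega(\hat W)$ and $\Delta=\hat W-W^*$. If $\|\Delta\|>\gamma b\sqrt N/8$, then (6) holds.

Otherwise $\|\hat W\|\le2b\sqrt N$, so $\hat W\in\mathcal C_t$. By (7), $\langle S,\hat W\rangle\ge3\gamma bN/8$. By (8), $\mathcal C_t$ must be wide.

Let $\mathcal A\Delta$ have columns $X_i^TX_i\Delta_i/n$, so that $-\nabla\mathcal L(\hat W)=G-\mathcal A\Delta$ and $\|\mathcal A\Delta\|\le\kappa\|\Delta\|$. The set $\{\Omega\le t\}$ is convex, and $\hat W$ minimizes $\mathcal L$ over it. Therefore
$$\langle G-\mathcal A\Delta,\,W-\hat W\rangle\le0\qquad\text{for all }W\in\mathcal C_t .$$
Since $\|W-\hat W\|\le4b\sqrt N$, taking the supremum over $W$ gives
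$$h_{\mathcal C_t}(G)\le\langle G,W^*\rangle+\big(\|G\|+4\kappa b\sqrt N\big)\|\Delta\| .$$
Together with (9), this gives $\tau\theta/2\le6\kappa\max(b,\tau)\sqrt N\,\|\Delta\|$. Hence
$$\|\Delta\|\ge\frac{\gamma\min(b,\tau)\sqrt N}{96\,\kappa\Lambda},$$
which implies (6). ∎

### F. PROOF OF THEOREM 3

Partition the tasks into fixed blocks with sizes between $r$ and $2r$.

**The first regularizer.** Let $W_j$ be the submatrix of the $j$th task block. Let $\Pi_j$ be the projection that centers a vector indexed by that block. Let $\mathcal H_j$ consist of the nonzero centered sign vectors, scaled to unit length. They span the range of $\Pi_j$. Define
$$\Omega(W)=\sum_j\min\Big\{\sum_{a\in\mathcal H_j}\|v_a\|:\ W_j\Pi_j=\sum_{a\in\mathcal H_j}v_aa^T\Big\}.$$
This seminorm has type $\mathsf D(m4^r)$. There are $J\le m/r$ blocks, and we take $\lambda=5\tau\sqrt{\kappa d}$.

**The second regularizer.** Partition the features in the same way, and let $W_j$ range over the resulting rectangles. Put $\Pi_j=I$ and $\Omega(W)=\sum_j\|W_j\|_*$. Each trace norm needs one LMI of order at most $4r$, and the level needs one linear inequality. There are $J\le N/r^2$ blocks, and we take $\lambda=5\tau\sqrt{\kappa r}$.

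In both cases $\lambda^2J\le25\kappa\tau^2N/r$, and
$$\Omega(W)\ge\sum_j\|W_j\Pi_j\|_*,\qquad\text{with equality at }W^* .$$
For the first regularizer, equality holds because $W_j^*\Pi_j=va^T$ for a single $a\in\mathcal H_j$.

**The noise.** Define $G$ as in Appendix E. Its covariance is at most $\kappa\tau^2I$. So an $a\times a'$ block satisfies
$$\|G_j\|_{op}\le\tau\sqrt\kappa\,\big(\sqrt a+\sqrt{a'}+2\sqrt r\big)\le\lambda$$
except with probability $e^{-2r}$. Since $J\le N\le e^r$, this holds for all blocks with probability at least $1-e^{-r}$.

**The error.** Let $\Delta=\hat W-W^*$, with blocks $\Delta_j$. Let $P_j$ and $Q_j$ project onto the column and row spaces of $W_j^*\Pi_j$. Put
$$\Delta_j''=(I-P_j)\Delta_j(\Pi_j-Q_j),\qquad\Delta_j'=\Delta_j-\Delta_j'' .$$
Then $\Delta_j'$ has rank at most 4 and $\|\Delta_j'\|\le\|\Delta_j\|$, so $\|\Delta_j'\|_*\le2\|\Delta_j\|$. The matrices $W_j^*\Pi_j$ and $\Delta_j''$ have orthogonal row spaces and orthogonal column spaces. Hence
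$$\|\hat W_j\Pi_j\|_*\ge\|W_j^*\Pi_j\|_*+\|\Delta_j''\|_*-\|\Delta_j'\|_* .$$
Comparing the objective at $\hat W$ and at $W^*$ now gives
$$\tfrac12\|\Delta\|^2\le\langle G,\Delta\rangle+\lambda\big(\Omega(W^*)-\Omega(\hat W)\big)\le2\lambda\sum_j\|\Delta_j'\|_*\le4\lambda\sqrt J\,\|\Delta\| .$$
Thus $\|\Delta\|^2\le64\lambda^2J\le1600\,\kappa\tau^2N/r$. ∎

### G. PROOF OF THEOREM 4

Let $W^*$ maximize $\Omega$ over the possible values of $s$, and put $t=\Omega(W^*)$. Apply Lemma 2 or Lemma 3 to the family $W(s)=s$ in $\{\Omega\le t\}$. Properties (a) and (c) give $\Omega(R)\le2t\zeta$.

If $t=0$, then $\Omega$ vanishes on all sign matrices and hence everywhere. Since $n<d$, the minimizer is not unique. So assume $t>0$. By the contraction principle,
$$\mathbb E\,\Omega(Z)\le\mathbb E\max_{k,i}|Z_{ki}|\cdot\mathbb E\,\Omega(R)\le Ct\sqrt{\Gamma\log N}.\tag{10}$$

Let $\tilde w_i$ be the projection of $w_i^*$ onto the row space of $X_i$. Then $\tilde W$ fits all the data. By rotation invariance,
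$$\tilde w_i=\alpha_iw_i^*+\beta_i\vartheta_i,\qquad\alpha_i=\|\tilde w_i\|^2/d,\qquad\beta_i=\sqrt{d\alpha_i(1-\alpha_i)} .$$
Here $\vartheta_i$ is uniform on the unit sphere of $(w_i^*)^\perp$, and the $\vartheta_i$ are independent of each other and of $\alpha$. Spherical concentration shows that, with probability at least $0.95$,
$$\max_i\alpha_i\le\bar\alpha:=C(n+\log m)/d .$$

Condition on such an $\alpha$. The matrix $W^*\mathrm{diag}(\alpha)/\bar\alpha$ is a convex combination of values of $s$. Hence $\Omega(W^*\mathrm{diag}(\alpha))\le\bar\alpha t$.

Let $\Theta=[\vartheta_1,\dots,\vartheta_m]$. Realize $\vartheta_i$ as the direction of the projection of the Gaussian column $z_i$ onto $(w_i^*)^\perp$. Then $\mathbb E[Z\mid\Theta]=a_d\Theta$ with $a_d\ge c\sqrt d$. The contraction principle and Jensen's inequality give
$$\mathbb E[\Omega(\Theta\,\mathrm{diag}(\beta))\mid\alpha]\le\sqrt{d\bar\alpha}\;\mathbb E\,\Omega(\Theta)\le C\sqrt{\bar\alpha}\;\mathbb E\,\Omega(Z).$$
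By (10) and Markov's inequality, with overall probability at least $0.9$,
$$\Omega(\tilde W)\le\big(\bar\alpha+C\sqrt{\bar\alpha\,\Gamma\log N}\big)\,t .$$
The right side is less than $t$ when the constant in the hypothesis is small enough. ∎
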